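# Curing the exact SIS epidemic on directed networks of bounded degree: matching approximation and hardness bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-cost curing policies for susceptible–infected–susceptible (SIS) epidemics are usually designed for a mean-field approximation, where the problem is convex. We study the exact Markov process on a directed network with $N$ nodes. The task is to choose fixed curing rates, at a linear cost, so that the mean extinction time meets a polynomial deadline $T\ge N$. Suppose that the out-degrees, the ratios of positive infection rates and the ratios of cost coefficients are at most $d$. We give a polynomial-time algorithm whose policy costs at most $2^{O(\sqrt{\log N\log d})}$ times the optimum and has mean extinction time at most $32NT$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, this ratio is best possible up to the constant in the exponent, for every fixed $d\ge2$ and for $d=2^{(\log N)^a}$ with rational $0<a<1$. The lower bound holds on strongly connected networks with equal infection rates and equal costs, even if the policy is allowed a mean extinction time of $\exp(N^{1/50})$. We also show that, for unit costs and infection rates at most one, the mean-field optimum exceeds the exact optimum by $O(N^2/\log N)$. For $T=N^3$, a directed ring of communities attains this order.

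*Keywords:* heterogeneous SIS model, directed networks, curing policies, mean-field approximation, hardness of approximation.

## 1. Introduction

A planner who wants to end an SIS epidemic can pay to raise the curing rates of the nodes, and would like to spend as little as possible. The exact process is a Markov chain with $2^N$ states, so this problem is nearly always posed for the $N$-intertwined mean-field approximation (NIMFA) [2]. There, extinction is a condition on one eigenvalue and the optimization is convex. Preciado et al. [3] treat directed networks by geometric programming, and Mai et al. [4] give a distributed algorithm.

Our starting point is the work of Ottaviano, De Pellegrini, Bonaccorsi and Van Mieghem [1]. They minimize a linear cost by semidefinite programming and reduce the dimension of the program on community networks. For general directed networks their method gives a suboptimal policy. They justify the use of NIMFA by the fact that it overestimates infection probabilities (see also [5]), so that a policy designed for it errs on the safe side. This leaves two questions. How much does that safety cost? Can a nearly cheapest policy for the exact process be computed?

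For the exact process, the known guarantees concern undirected networks. Borgs et al. [6] show that curing rates proportional to the degrees give fast extinction, and that this choice is optimal up to a constant factor on expanders. Chung et al. [7] localize the policy around the initial infection. Drakopoulos et al. [8] and Yi et al. [9] study dynamic policies, which observe the state of the epidemic, and relate their budget to the cutwidth. On directed networks, Qu et al. [10] compare degree-based policies by simulation. Approximation algorithms exist for other objectives, such as lowering the spectral radius by deletions [11] and limiting an SIR outbreak [12]. To our knowledge, neither an approximation guarantee nor a hardness result was available for static curing of the exact SIS process on directed networks.

### 1.1 Outline and main results

Section 2 defines the model and the least cost $\mathrm{OPT}(T)$ of achieving mean extinction time at most $T$.

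Section 3 answers the first question. With unit costs and infection rates at most one, the mean-field optimum exceeds $\mathrm{OPT}(N^3)$ by $O(N^2/\log N)$, and this order is attained. On a directed cycle the ratio of the two optima is $\Omega(N/\log N)$. Sparse directed networks therefore need a different method.

Sections 4 and 5 answer the second question and contain the main result. Consider networks with degrees at most a fixed $d\ge 2$, equal infection rates and equal costs. We ask for a policy with polynomial mean extinction time, and compare its cost with $\mathrm{OPT}(T)$ for a polynomial $T\ge N$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, the best ratio achievable in polynomial time is
$$2^{\Theta(\sqrt{\log N\,\log d})}.$$
The same formula holds for $d=2^{(\log N)^a}$ with rational $0<a<1$.

The upper bound is Theorem 4.1. It also covers heterogeneous rates and costs, and it relaxes the deadline by a factor $32N$. The lower bound is Theorem 5.1, and it survives a relaxation of the deadline to $\exp(N^{1/50})$. Under the same complexity assumption, no polynomial-time refinement of NIMFA can give a polylogarithmic guarantee, even when all in-degrees and out-degrees are at most two.

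Two proofs are deferred to Section 7.

## 2. The epidemic network model

A *network* is a loopless digraph $G$ with $N\ge2$ nodes, infection rates $\beta_{ij}$ and cost coefficients $c_i>0$. We have $\beta_{ij}\in(0,1]$ if $j\to i$ is an arc, and $\beta_{ij}=0$ otherwise. An infected node $j$ infects a healthy node $i$ at rate $\beta_{ij}$, and an infected node $i$ recovers at rate $\delta_i\geq 0$. The vector $\delta$ is the *curing policy*. As in [1], its cost is
$$U(\delta)=\sum_i c_i\delta_i .$$
Let $\tau$ be the extinction time when all nodes are initially infected.

**Problem 2.1 (Exact curing).** Given a deadline $T$, minimize $U(\delta)$ subject to $\mathbb E\tau\le T$.

We write $\mathrm{OPT}(T)$ for the infimum. The mean-field optimum is
$$U_{\rm MF}=\inf\{U(\delta):\ \delta\ge0,\ r(A-\operatorname{diag}\delta)\le0\},$$
where $A=(\beta_{ij})$ and $r$ denotes the largest real part of an eigenvalue.

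For an integer $2\le d\le N$, a network is *$d$-bounded* if its out-degrees are at most $d$, its positive infection rates lie in $[1/d,1]$, and its cost coefficients lie in $[1,d]$. It is *homogeneous* if all positive infection rates and all cost coefficients equal one. A *component* is a strongly connected component. We write $\log$ for the logarithm in base two.

### 2.1 Infection paths

We use the graphical construction of Harris [13]. Node $i$ carries a Poisson process of *recovery marks* of rate $\delta_i$. The arc $j\to i$ carries a Poisson process of *arrows* of rate $\beta_{ij}$. All these processes are independent. An *infection path* moves forward in time, waits at nodes without meeting a recovery mark, and jumps along arrows. Then $\tau>t$ exactly when some infection path runs from time $0$ to time $t$.

The extinction time can only decrease if we raise curing rates, delete nodes or arcs, or start from fewer infected nodes. Together with the Markov property, this gives
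$$\mathbb P(\tau>t)\le\tfrac12\quad\Longrightarrow\quad \mathbb E\tau\le2t. \tag{2.1}$$

Fix a walk $v_0,\dots,v_{\ell+1}$. Consider the infection paths that start at $v_1$ at a given time, follow the walk, and end with an arrow into $v_{\ell+1}$. Integration over the waiting times (the Mecke formula) shows that their expected number is
$$\prod_{j=1}^{\ell}\int_0^\infty\beta_{v_{j+1}v_j}e^{-\delta_{v_j}s}\,ds\le\prod_{j=1}^{\ell}\delta_{v_j}^{-1}. \tag{2.2}$$
A *crossing* of the walk is an arrow $v_0\to v_1$ followed by such a path. The expected number of crossings that begin in an interval of length $t$ is at most $t$ times the right side of (2.2). For sequences of crossings that occupy disjoint time intervals, these bounds multiply.

The one-sided contact process on $\mathbb N$ survives with positive probability when its recovery rate is small enough [14, 15]. A surviving process reaches every site, so monotonicity gives the following statement.

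**Lemma 2.2.** There are rational constants $\varepsilon_0,p_0\in(0,1)$ with the following property. Let $v_0,\dots,v_s$ be a directed path with unit infection rates, and let $\delta_{v_j}\le\varepsilon_0$ for $j<s$. With probability at least $p_0$, some infection path starts at $v_0$ at a given time and reaches $v_s$ along this path.

## 3. Community networks and the mean-field optimum

The *ring of communities* has $n$ communities $V_1,\dots,V_n$ of $k$ nodes each, and all arcs from $V_j$ to $V_{j+1}$, with indices modulo $n$. We take it to be homogeneous. Its communities form an equitable partition in the sense of [1].

**Theorem 3.1.** Let $N$ be sufficiently large.

i) For every network and every $T\le\exp(N^{1/3})$,
$$U_{\rm MF}\le\Big(1+\frac1{\ln N}\Big)\mathrm{OPT}(T)+\frac{5N}{\ln N}\sum_ic_i .$$

ii) For the ring of communities with $N=nk$ and $n\ge7\log N$,
$$U_{\rm MF}=nk^2,\qquad \mathrm{OPT}(N^3)\le13k^2\log N .$$

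*Proof.* Part i) is proved in Section 7.1.

For ii), the policy $\delta\equiv k$ satisfies the mean-field constraint. Conversely, if $\delta$ satisfies it, the Perron vector $v>0$ of $A-\operatorname{diag}\delta$ gives $\sum_i\delta_i\ge\sum_{j\to i}v_j/v_i$. The product of these $nk^2$ ratios is one, because in-degrees equal out-degrees. Hence their sum is at least $nk^2$.

Now let $\ell=\lceil6\log N\rceil<n$. Give rate $2k$ to the nodes of $V_1,\dots,V_\ell$, and rate $1/N$ to all others. The cost is at most $2k^2\ell+1\le13k^2\log N$.

By (2.2), the expected number of crossings through $V_1,\dots,V_\ell$ that begin before time $N^3$ is at most
$$N^3k^{\ell+2}(2k)^{-\ell}\le1/N.$$
Also, with probability $1-o(1)$, every node has a recovery mark in every subinterval of $[0,N^3]$ of length $20N\ln N$. If this holds and there is no such crossing, an infection path from time $0$ makes fewer than $2n$ jumps. It then ends by time $40N^2\ln N<N^3/2$. Apply (2.1). ∎

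With unit costs we have $U_{\rm MF}\le N^2$, so i) gives
$$U_{\rm MF}-\mathrm{OPT}(T)\le 6N^2/\ln N .$$
In particular, if $U_{\rm MF}\gg N^2/\log N$, no policy that meets such a deadline is cheaper than $(1-o(1))U_{\rm MF}$. Part ii) with $n\approx26\log N$ shows that this order is sharp. With $k=1$ it gives $U_{\rm MF}/\mathrm{OPT}(N^3)\ge N/(13\log N)$.

The reason for the gap is that NIMFA lets an arbitrarily small amount of infection pass the treated communities and grow again. In the exact process, most likely nothing passes. This is related to the cutoff effect for travelling fronts described by Brunet and Derrida [16].

## 4. Curing policies for directed weighted networks

**Theorem 4.1 (Approximation).** There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a $d$-bounded network with rational data and an integer $T\ge1$, it returns a policy with
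$$\mathbb E\tau\le32NT,\qquad U(\delta)\le2^{C\sqrt{\log d\,\log(NT)}}\;\mathrm{OPT}(T).$$
Its running time is polynomial in $T$ and in the size of the input.

Let $h$ be the least positive integer with $d^{h^2}\ge NT$, and put $K=d^h$. Then
$$K^h\ge NT,\qquad K\le2^{2\sqrt{\log d\,\log(NT)}},\qquad \max\{d,h,\log N\}\le K^2. \tag{4.1}$$
It is therefore enough to lose a factor $K^{O(1)}$.

### 4.1 Properties of feasible policies

Let $\sigma$ be the least number of nodes whose deletion leaves only components with at most $h$ nodes.

**Lemma 4.2.** Every policy $\delta^*$ with $\mathbb E\tau\le T$ satisfies $\sigma\le dhK\,U(\delta^*)$.

*Proof.* Delete the nodes whose rate exceeds $1/(dhK)$. There are at most $dhK\,U(\delta^*)$ of them. Suppose that a component with more than $h$ nodes remains, and run the process on that component alone.

Let $\xi$ be the number of infected nodes, and put $x=1/K$ and $f=x^{\min(\xi,h)}$. When $1\le\xi<h$, strong connectivity shows that $\xi$ increases at rate at least $1/d$. When $\xi\le h$, it decreases at rate at most $x/d$. For $1\le\xi<h$, the drift of $f$ is thus at most
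$$\frac{x^\xi}{d}\big[(x-1)+x(x^{-1}-1)\big]=0 .$$
The drift is at most $x^h/d$ for $\xi=h$, and is zero for $\xi>h$. Dynkin's formula gives $1-x^h\le x^h\,\mathbb E\tau/d$. Hence $\mathbb E\tau\ge K^h>T$, a contradiction. ∎

The next lemma is an instance of the spreading-metric and region-growing methods of [17, 18]. We prove it in Section 7.2 for completeness.

**Lemma 4.3.** In polynomial time one can find a set $S$ of $O(\sigma\log^2N)$ nodes such that every component of $G-S$ has at most $4h$ nodes.

### 4.2 The algorithm

1. Compute the set $S$ of Lemma 4.3.
2. For each component $W$ of $G-S$, find the least common rate $\delta_W\in\{1/T,2/T,4/T,\dots\}$ for which the process on $W$ alone has mean extinction time at most $T$. Give this rate to all nodes of $W$.
3. Let $Z\supseteq S$ be the set of nodes reachable from $S$ by fewer than $h$ arcs. Raise the rate of each node of $Z$ to $\bar\delta=72dK^3$, unless it is already larger.

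*Proof of Theorem 4.1.*

**Running time.** The common rate $d+N$ suffices in step 2, since the expected number of infected nodes at time $t$ is then at most $Ne^{-Nt}$. So $O(\log(NT))$ rates are tested for each $W$. Each test solves a linear system of order at most $2^{4h}=(NT)^{O(1)}$.

**Cost.** Let $\delta^*$ be any policy with $\mathbb E\tau\le T$. Its entries are at least $1/T$. By monotonicity, the common rate $\max_{i\in W}\delta_i^*$ meets the deadline on $W$. Thus $\delta_W\le2\max_{i\in W}\delta^*_i$, and step 2 costs at most $8hd\,U(\delta^*)$.

Since $|Z|\le K|S|$, step 3 costs at most $d\bar\delta K|S|$. By Lemmas 4.2 and 4.3 and by (4.1), the total is at most $K^{O(1)}U(\delta^*)$.

**Extinction.** Order the components of $G-S$ so that all arcs between them go forward. In the process on $G-S$, once the first $j-1$ components are healthy, the $j$-th evolves alone. The mean extinction time on $G-S$ is therefore at most $NT$. Put $t_1=8NT$. With probability at least $7/8$, no infection path from time $0$ to time $t_1$ avoids $S$.

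Any other infection path from time $0$ to time $2t_1$ first visits $S$ at a point $(v,t)$ with $t\le t_1$. Here $t=0$, or $t$ is the time of an arrow into $v$. The expected number of such points is at most
$$N+Ndt_1\le9(NT)^3.$$
From $(v,t)$, the path either makes $h$ jumps, each starting in $Z$, or stays in $Z$ for a time $t_1$. By (2.2), the first event has probability at most $(d/\bar\delta)^h$. The second has probability at most
$$\sum_{j\ge0}\frac{(dt_1)^j}{j!}e^{-\bar\delta t_1}\le e^{-8NT}.$$
Both bounds are at most $1/(72(NT)^3)$. Hence $\mathbb P(\tau>2t_1)\le3/8$, and (2.1) gives $\mathbb E\tau\le32NT$. ∎

## 5. Optimality of the approximation ratio

**Theorem 5.1 (Hardness).** Fix an integer $d_0\ge2$ and a rational $0\le a<1$. Let $d=d(N)=d_0^{(\log N)^a}$ and $c=1/50000$. Consider strongly connected homogeneous networks whose in-degrees and out-degrees are at most $d$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, no deterministic polynomial-time algorithm returns, for every sufficiently large such network, a policy with
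$$\mathbb E\tau\le\exp(N^{1/50}),\qquad U(\delta)\le2^{c\sqrt{\log N\log d}}\;\mathrm{OPT}(N).$$

The case $a=0$ is that of fixed degree. Since $\mathrm{OPT}(T)\le\mathrm{OPT}(N)$ for $T\ge N$, the theorem also applies to every longer deadline. Taking $a$ close to one gives the following consequence.

**Corollary 5.2.** Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, no deterministic polynomial-time algorithm returns, for all homogeneous networks, a policy with polynomial mean extinction time and cost at most $2^{(\log N)^{1-\varepsilon}}\mathrm{OPT}(N)$.

We reduce from *directed multicut*: given a digraph and a list of source–sink pairs, delete as few arcs as possible so that no source can reach its own sink.

**Theorem 5.3 (Chuzhoy and Khanna [19]).** Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, directed multicut on digraphs with $n_0$ vertices cannot be approximated in polynomial time within a factor $2^{\Omega((\log n_0)^{1-\varepsilon})}$. This holds even for acyclic digraphs.

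The idea of the reduction is to join many copies of a multicut instance by short directed paths, called gates. A treated gate still lets the infection through at a polynomially small rate. Each such leak causes an outbreak that reaches other gates. How tight the gates must be depends on the number of *distinct* gates reached, because several infections arriving at one node count only once.

We wire the copies so that blocking a multicut lowers this number by a power of $N$. The gates have length about $\sqrt{\log N/\log d}$. Changing their leak by a power of $N$ therefore changes their cost by a factor $2^{\Theta(\sqrt{\log N\log d})}$.

### 5.1 Construction of the network

An *instance of size $n$* consists of an acyclic digraph $H$ with at most $n$ vertices and $k\le n$ pairs $(P_i,Q_i)$ of vertex sets. A vertex set $F$ *separates* pair $i$ if $H-F$ has no path from $P_i$ to $Q_i$, where a single vertex counts as a path. It is a *multicut* if it separates all pairs. Throughout this section $n$ is large, and asymptotic notation refers to $n\to\infty$.

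**Parameters.** Put
$$m=400\lceil\log n\rceil,\qquad R=2^m,\qquad b=\lfloor(3m)^a\rfloor\lfloor\log d_0\rfloor,$$
$$g=\Big\lfloor\frac{\sqrt{mb}}{50}\Big\rfloor,\qquad \Gamma=2^g,\qquad \ell=\Big\lceil\frac{2.8\,m}{g}\Big\rceil,\qquad j_0=\Big\lceil\frac{2g}{b}\Big\rceil .$$
Then $n\le R^{1/400}$ and $m=\Gamma^{o(1)}$, and each of $b,g,\ell,j_0$ is $o(m)$. Since $g(\ell+2j_0)\le2.8m+4g^2/b+3g$, we also have
$$\Gamma^\ell\ge R^{2.8},\qquad \Gamma^{\ell+2j_0}\le R^{2.802},\qquad \Gamma^2\le2^{bj_0}=R^{o(1)}. \tag{5.1}$$

**Labels.** Choose words $w^1,\dots,w^k\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. A greedy choice works, because a ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all words. Let
$$\Omega=\{1,\dots,m\}\times\{0,1\},\qquad I_i=\{(s,w^i_s):1\le s\le m\}.$$
These sets form a design of the kind used by Nisan and Wigderson [20]:
$$|I_i|=m,\qquad |I_j\setminus I_i|\ge m/4\quad(j\ne i). \tag{5.2}$$
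A *label* is an element of $Y=\{0,1\}^\Omega$. Two labels lie in the same *$i$-column* if they agree on $I_i$, and in the same *$i$-row* if they agree outside $I_i$. For each $i$, this arranges $Y$ as an $R\times R$ array.

**Modules.** Define a rooted tree as follows. Every node of depth less than $\lfloor m/b\rfloor$ has $2^b$ children. If $b$ does not divide $m$, add one level with branching $2^{m\bmod b}$. The $R$ nodes of the last level are the *ports*. Finally, make each port the root of a balanced binary tree with $2n$ leaves.

This tree has at most $4nR$ nodes and depth at most $2m$. Its *branches* are the $2^{bj_0}$ subtrees rooted at depth $j_0$. They contain equally many ports.

A *module* consists of three parts:

- an *in-tree*, which is a copy of the tree directed towards its root;
- a directed path, called the *spine*;
- an *out-tree*, which is a copy of the tree directed away from its root.

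One arc joins the root of the in-tree to the first node of the spine. Another joins the last node of the spine to the root of the out-tree. A *crossing of the spine* is a crossing of the path between the two roots.

The network contains a *vertex module* $[v,y]$, with $5m$ spine nodes, for each vertex $v$ of $H$ and each label $y$. The vertex modules with label $y$ form *copy $y$*. The network also contains a module $\langle i,z\rangle$, with $\ell$ spine nodes, for each $i\le k$ and each label $z$. These modules are the *gates*.

**Links.** A *link* is an arc from a leaf of an out-tree to a leaf of an in-tree. No leaf is used by two links. We add a link

1. from $[u,y]$ to $[v,y]$, if $u\to v$ is an arc of $H$;
2. from $[v,y]$ to $\langle i,z\rangle$, if $v\in Q_i$ and $y,z$ lie in the same $i$-column;
3. from $\langle i,z\rangle$ to $[v,y]$, if $v\in P_i$ and $y,z$ lie in the same $i$-row.

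The $R$ ports of the in-tree of a gate are assigned to the $R$ labels of its column. Links from copy $y$ use leaves below the port assigned to $y$. The ports of the out-tree are assigned to the labels of the row and used in the same way. A vertex module has at most $n+kR<2nR$ links on each side, and we place them arbitrarily.

Every tree now has an unused leaf. To obtain strong connectivity, add one more module, the *hub*, with $5m$ spine nodes and with balanced binary trees of the required sizes. Link every unused out-leaf to the hub, and link the hub to every unused in-leaf.

Give all arcs rate one and all nodes cost one. The network is built in time polynomial in $n$, and
$$R^3\le N\le40n^2R^3\le R^4 .$$
A directed path inside a module has at most $15m$ nodes. All in-degrees and out-degrees are at most $2^b\le d(N)$. Moreover $\log d(N)\le6b$, so $\sqrt{\log N\log d}\le\sqrt{24mb}\le250g$. Hence
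$$2^{c\sqrt{\log N\log d}}\le\Gamma^{0.005}. \tag{5.3}$$

### 5.2 From a multicut to a curing policy

**Proposition 5.4.** If the instance has a multicut $F$ with $|F|\le k$, then $\mathrm{OPT}(N)\le10mkR^2\Gamma$.

*Proof.* Give rate $\Gamma$ to the spine nodes of the gates. Give rate $2$ to the spine nodes of the hub and of the modules $[v,y]$ with $v\in F$, and call these spines *blocked*. Give rate $1/(n^2R)$ to all other nodes. The cost is at most
$$kR^2\ell\Gamma+10m(kR^2+1)+40R^2\le10mkR^2\Gamma .$$

The following two events have probability $1-o(1)$.

- No crossing of a blocked spine begins in $[0,R^2]$. The expected number of such crossings is at most $(kR^2+1)R^22^{-5m}$.
- Every node has a recovery mark in every subinterval of $[0,R^2]$ of length $\theta=20mn^2R$. Dividing time into intervals of length $\theta/2$ bounds the failure probability by $NR^2e^{-10m}$.

Suppose that both events hold and that an infection path runs from time $0$ to time $R^2$. The path cannot cross the hub, and $H$ is acyclic. So, from any moment on, it visits at most $n+2$ modules until it next enters the spine of a gate. This takes time at most
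$$15m(n+2)\theta\le R^{1.01}.$$
The path therefore contains $100$ successive crossings of gate spines. The first begins by time $R^{1.01}$, and each later one begins within time $R^{1.01}$ of the beginning of its predecessor.

Let $\langle i,z\rangle$ and $\langle j,z'\rangle$ be successive gates in this sequence. Between them the path runs through one copy $y$, along a path of $H$ from $P_i$ to $Q_j$. It crosses the spine of every module on the way, so this path of $H$ avoids $F$. Hence $j\ne i$.

Now $y$ agrees with $z$ outside $I_i$, and with $z'$ on $I_j$. Thus $z$ and $z'$ agree on $I_j\setminus I_i$. By (5.2), each gate has at most $kR^22^{-m/4}=kR^{7/4}$ possible successors.

The crossings occupy disjoint time intervals. By (2.2) and (5.1), the expected number of such sequences is at most
$$kR^2\big(kR^{7/4}\cdot R^{1.01}\cdot\Gamma^{-\ell}\big)^{100}\le kR^2\cdot R^{-3.75}=o(1).$$
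Thus $\mathbb P(\tau>R^2)\le1/2$, and (2.1) gives $\mathbb E\tau\le2R^2\le N$. ∎

### 5.3 From a curing policy to a partial multicut

For an arbitrary policy $\delta$ and a label $y$, let
$$F_y=\{v:\ \text{the module }[v,y]\text{ contains a node whose rate exceeds }\varepsilon_0\}.$$

**Proposition 5.5.** Suppose that $U(\delta)\le kR^2\Gamma^{1.01}$ and $\mathbb E\tau\le\exp(N^{1/50})$. Then, for some label $y$, the set $F_y$ has at most $k\Gamma^2$ elements and separates at least $k/10$ pairs.

*Proof.* Suppose that there is no such label. We show that the epidemic lasts too long.

**Step 1: a lightly treated part of the network.** We have $\sum_y|F_y|\le U(\delta)/\varepsilon_0$, so $|F_y|\le k\Gamma^2$ for all but a fraction $o(1)$ of the labels. Hence $F_y$ separates pair $i$ for at most a fraction $1/10+o(1)$ of all choices of $(i,y)$.

Call a gate *light* if the sum of its curing rates is at most $\Gamma^{1.02}$. At most a fraction $\Gamma^{-0.01}$ of all gates are not light. By Markov's inequality, we can fix an index $i$ such that

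- $F_y$ separates pair $i$ for at most one eighth of the labels $y$;
- all but a fraction $\Gamma^{-0.005}$ of the gates $\langle i,z\rangle$ are light.

From now on, rows, columns and gates refer to this $i$, and a gate is denoted by its label $z$.

A port of a light gate is *usable* if its own rate is at most $\Gamma^2/R$ and the rates in its branch sum to at most $\varepsilon_0$. Each tree has $R$ ports and at least $\Gamma^2$ branches. So, in either tree of a light gate, the fraction of unusable ports is at most
$$(1+1/\varepsilon_0)\Gamma^{-0.98}=o(1).$$

Call a label $y$ *good* if two conditions hold: $F_y$ does not separate pair $i$, and at least $3R/4$ gates in the column of $y$ are light and have a usable in-port for $y$. By Markov's inequality, the second condition fails for a fraction $o(1)$ of the labels. Thus at least three quarters of the labels are good.

Call a row *good* if at least half of its labels are good. At least half of the rows are good. Call a gate *good* if it is light and lies in a good row. Each row meets each column in one label, so we obtain the following two facts.

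**(a)** For every good label $y$, at least $R/4$ good gates in its column have a usable in-port for $y$.

**(b)** Every good gate has at least $R/4$ usable out-ports assigned to good labels outside its own column. These labels lie in distinct columns.

For each good label $y$, fix a path from $P_i$ to $Q_i$ in $H-F_y$. If $v$ is its first vertex, call $[v,y]$ the *entrance* of copy $y$.

Put $R'=R\,2^{-bj_0}/4=R^{1-o(1)}$. By (b), the out-tree of each good gate $z$ has a branch that contains $R'$ of the ports described there. Fix such a branch, let $w_z$ be its root, and call the $R'$ corresponding labels the *targets* of $z$. Every node of this branch has rate at most $\varepsilon_0$.

**Step 2: independent units.** The *unit* of a column consists of the copies and gates whose labels lie in that column. It includes the recovery marks of their nodes and the arrows that leave their nodes. Different units are independent.

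Let $z$ be a good gate. An arrow into $w_z$ is a *broadcast* if infection paths from its endpoint reach the entrances of at least $p_0R'/2$ targets of $z$. Here we count only paths that run inside the branch and end with an arrow on a link. Whether an arrow is a broadcast is determined by the unit of $z$.

Starting from $w_z$ at any given time, each target is reached with probability at least $p_0$, by Lemma 2.2. There are $R'$ targets. Hence at least $p_0R'/2$ of them are reached with probability at least $p_0/2$.

*Claim.* Let $y$ be a good label, let $u$ be a leaf of the in-tree of its entrance, and let $t\ge0$. With probability at least
$$p=p_0R^{-0.89}/8,$$
some infection path inside the unit of $y$ starts at $(u,t)$ and ends with a broadcast.

To prove the claim, fix $R/4$ gates given by (a). For each of them, a directed path leads from $u$ to its in-port for $y$ through nodes of rate at most $\varepsilon_0$. Reveal the marks and outgoing arrows of all nodes on these paths, except the ports themselves. This determines which ports are reached, and the first time $t_z$ at which the port of gate $z$ is reached. By Lemma 2.2, the number $X$ of ports reached satisfies
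$$\mathbb EX\ge p_0R/4.$$
The unrevealed parts of different gates are independent.

Consider a gate $z$ whose port is reached. The port is usable, so with probability at least $e^{-1}$ it has no recovery mark in $[t_z,t_z+R/\Gamma^2]$. This interval contains
$$\lfloor R/(6m\Gamma^2)\rfloor=R^{1-o(1)}$$
disjoint windows of length $6m$.

At the start of each window, make an *attempt*: follow the directed path from the port to $w_z$, always taking the first available arrow. The attempt succeeds if it meets no recovery mark at an interior node and arrives within the window.

The path has at most $3m$ arcs. Its interior nodes in the branch of the port have total rate at most $1$. It has $\ell+2j_0$ other interior nodes, each of rate at most $\Gamma^{1.02}$. The probability of meeting no mark at an interior node is therefore
$$\prod_{v}\frac1{1+\delta_v}\ge e^{-1}\,\Gamma^{-1.03(\ell+2j_0)} .$$
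Given this event, the waiting times are exponential with means at most one. Their sum is then at most $6m$ with probability at least $1/2$. Since $1.03\cdot2.802<2.887$, (5.1) shows that an attempt succeeds with probability at least $R^{-2.887}$.

Successes in different windows are independent of each other and of the marks at the port. They do not depend on the marks and outgoing arrows of the branch rooted at $w_z$. So the last arrow of the first successful attempt is a broadcast with conditional probability at least $p_0/2$.

We now use the inequality $1-(1-q)^s\ge qs/2$, valid for $qs\le1$. It shows that each gate whose port is reached extends the infection path to a broadcast with probability at least
$$R^{-1.887-o(1)}\ge R^{-1.89}.$$
A second use shows that some gate does so with probability at least $R^{-1.89}\,\mathbb EX/2\ge p$. This proves the claim.

**Step 3: long survival.** Call a broadcast *sterile* if no infection path from its endpoint ends with a later broadcast.

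Condition on one unit. This determines its broadcasts. For each of them, it also determines at least $p_0R'/2$ points $(u,t)$ as in the claim, which are reached from the broadcast and lie in distinct other units. The events of the claim at these points are conditionally independent, and each has probability at least $p$. So each broadcast is sterile with conditional probability at most
$$(1-p)^{p_0R'/2}\le\exp\big(-R^{0.11-o(1)}\big)\le\exp(-R^{0.1}).$$

Let $T^*=\exp(R^{0.1}/2)$. The expected number of arrows into the nodes $w_z$ during $[0,T^*]$ is at most $R^2T^*$. Hence, with probability $1-o(1)$, no broadcast in $[0,T^*]$ is sterile.

All nodes are infected at time $0$. Apply the claim with $t=0$ to the targets of one good gate. With probability $1-o(1)$, some infection path from time $0$ ends with a broadcast.

When both events hold, we can extend this path from broadcast to broadcast as long as the time is at most $T^*$. There are only finitely many arrows in $[0,T^*]$, so the path passes time $T^*$. Therefore
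$$\mathbb E\tau\ge T^*/2>\exp(R^{0.08})\ge\exp(N^{1/50}),$$
a contradiction. ∎

### 5.4 Proof of Theorem 5.1

Suppose that the algorithm exists. Apply it to the network built from an instance that has a multicut of size at most $k$. By Proposition 5.4 and (5.3), its policy costs at most
$$10mkR^2\Gamma^{1.005}\le kR^2\Gamma^{1.01}.$$
By Proposition 5.5, inspecting the sets $F_y$ yields a set of at most $k\Gamma^2$ vertices that separates at least a tenth of the pairs. This takes time polynomial in $n$.

Now take a directed multicut problem on an acyclic digraph with $n_0$ vertices. Let $\kappa\ge1$ be its optimum. We may assume that $\kappa$ is known, by trying all values up to $n_0^2$ and keeping the smallest valid solution.

Let $H_0$ be the line digraph, which is acyclic. Its vertices are the arcs of the given digraph. Represent each source by the set of arcs that leave it, and each sink by the set of arcs that enter it. Arc sets that separate a pair then become vertex sets of $H_0$ that separate it.

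Suppose that $k_0\le n_0^2$ pairs are not yet separated. Let $H$ be the disjoint union of $k_0$ replicas of $H_0$. Replace each terminal set by the union of its replicas, and list each of the $k_0$ pairs $\kappa$ times. This is an instance of size $n=n_0^4$ with $k=\kappa k_0$ pairs, and it has a multicut of size at most $k$.

We therefore find at most $\kappa k_0\Gamma^2$ vertices that separate a tenth of its pairs. Some replica contains at most $\kappa\Gamma^2$ of these vertices, and they separate the same pairs in $H_0$. Add them to the solution, discard the separated pairs, and repeat.

After $O(\log n_0)$ rounds all pairs are separated. The approximation ratio is
$$O(\Gamma^2\log n_0)=2^{O((\log n_0)^{(1+a)/2})}.$$
Since $(1+a)/2<1$, Theorem 5.3 gives $\mathrm{NP}\subseteq\mathrm{ZPP}$. ∎

## 6. Conclusions

On directed networks, the exact curing problem behaves very differently from its mean-field version. The mean-field policy treats every cycle along its whole length, whereas the exact epidemic can be stopped by short, heavily treated stretches. For unit costs and infection rates at most one, the saving is $O(N^2/\log N)$, but on sparse networks it can be almost the entire mean-field budget.

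For bounded degree, and with a polynomial relaxation of the deadline, the best polynomial-time approximation ratio is $2^{\Theta(\sqrt{\log N\log d})}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. We have not determined the constant in the exponent, nor whether the same ratio can be reached without relaxing the deadline. When $d$ is a power of $N$, Corollary 5.2 does not match the upper bound.

## 7. Appendix

### 7.1 Proof of Theorem 3.1 i)

Let $\delta$ satisfy $\mathbb E\tau\le\exp(N^{1/3})$, so that all $\delta_i$ are positive. Put $\varepsilon=1/\ln N$ and
$$\delta'_i=(1+\varepsilon)\delta_i+5\varepsilon N.$$
It suffices to show that $r(A-\operatorname{diag}\delta')\le0$. Suppose not. By the Perron–Frobenius theorem, there is a vector $v\ge0$ with $\max_iv_i=1$ and $(Av)_i\ge\delta_i'v_i$ for all $i$.

Define $\phi(s)=s^{-1}\sum_{j:v_j<s}v_j$. Each $j$ contributes at most one to $\int_0^1\phi(s)\,ds/s$, so this integral is at most $N$. Hence $\phi(s)\le4\varepsilon N$ for some $s\in[N^{-1/4},1]$. The set $S=\{j:v_j\ge s\}$ is nonempty, and for $i\in S$,
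$$\sum_{j\in S}\beta_{ij}v_j\ge\delta_i'v_i-4\varepsilon Ns\ge(1+\varepsilon)\delta_iv_i+\varepsilon N^{3/4}.$$
For $i\in S$, put
$$p_i=\frac{\varepsilon v_i}{1+\varepsilon},\qquad \lambda_i=\frac{\delta_ip_i}{1-p_i}\le(1+\varepsilon)\delta_ip_i.$$
Then
$$\sum_{j\in S}\beta_{ij}p_j\ge\lambda_i+\varepsilon^2N^{3/4}/2 . \tag{7.1}$$
In particular $0<\lambda_i\le N$.

Let $\eta_i$, $i\in S$, be independent stationary two-state chains that jump from $0$ to $1$ at rate $\lambda_i$, and back at rate $\delta_i$. Thus $\mathbb P(\eta_i=1)=p_i$. Call a state *bad* if $\sum_{j\in S}\beta_{ij}\eta_j<\lambda_i$ for some $i\in S$. By (7.1) and Hoeffding's inequality, the bad states have total probability at most
$$N\exp(-\varepsilon^4\sqrt N/2).$$

The bad set can be left only by a jump from $0$ to $1$, and these jumps have total rate at most $N^2$. In stationarity, the mean rates of entering and leaving the bad set are equal. So the probability of meeting it by time $t=3\exp(N^{1/3})$ is at most
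$$(1+N^2t)\,N\exp(-\varepsilon^4\sqrt N/2)=o(1).$$

Until $\eta$ becomes bad, we can couple the epidemic so that every $i$ with $\eta_i=1$ is infected. Indeed, the recovery rates agree, and every healthy node $i\in S$ is then infected at rate at least $\lambda_i$. The zero state is bad, so $\mathbb P(\tau>t)\ge1/2$. This contradicts $\mathbb E\tau\le\exp(N^{1/3})$. ∎

### 7.2 Proof of Lemma 4.3

If $\sigma=0$, take $S=\emptyset$. Otherwise, assign lengths $x_v$ to the nodes. Let $\rho(u,w)$ be the least total length of a directed path in $G$ from $u$ to $w$, including both ends. Minimize $\sum_vx_v$ subject to $x_v\ge1/N$ and
$$\sum_w\max\{0,\,1-\rho(u,w)-\rho(w,u)\}\le h\qquad\text{for every }u. \tag{7.2}$$
This is a linear program of polynomial size. To see this, introduce a variable for each maximum, and replace $\rho$ by variables with $\rho(u,u)\le x_u$ and $\rho(u,w')\le\rho(u,w)+x_{w'}$ for each arc $w\to w'$.

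Adding $1/N$ to the indicator of an optimal deletion set gives a feasible point. So an optimal $x$ satisfies $\sum_vx_v\le\sigma+1\le2\sigma$.

While the remaining digraph has a component $W$ with $|W|>4h$, choose $u\in W$. By (7.2), at most $2h$ nodes $w$ satisfy both $\rho(u,w)\le1/4$ and $\rho(w,u)\le1/4$. So one of these two conditions holds for at most $3|W|/4$ nodes of $W$. By symmetry under reversal of the arcs, assume that it is the first.

For $0\le s\le1/4$, put
$$B_s=\{w\in W:\rho(u,w)\le s\},\qquad \partial_s=\{w\in W:\rho(u,w)-x_w\le s<\rho(u,w)\}.$$
Every arc of $W$ that leaves $B_s$ ends in $\partial_s$, and $u\in B_s\cup\partial_s$. Since $B_s\ne W$, strong connectivity gives $\partial_s\ne\emptyset$. Define
$$\Phi(s)=\frac1N+\int_0^s|\partial_t|\,dt .$$
A node $w$ belongs to $\partial_t$ on an interval of length at most $x_w$, and $x_u\ge 1/N$. Hence
$$\Phi(s)\le2\sum_{w\in B_s\cup\partial_s}x_w .$$
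We have $\Phi(0)=1/N$ and $\Phi(1/4)\le N$. So some $s$ satisfies
$$|\partial_s|\le8\ln N\cdot\Phi(s)\le16\ln N\sum_{w\in B_s\cup\partial_s}x_w.$$
The sets $B_s$ and $\partial_s$ change at most $2N$ times, so a value of $s$ satisfying the outer inequality can be found in polynomial time.

Delete $\partial_s$, and charge $16x_w\ln N$ to each $w\in B_s\cup\partial_s$. A charged node is either deleted or now lies in a component with at most $3|W|/4$ nodes. Each node is thus charged $O(\log N)$ times, and $O(\sigma\log^2N)$ nodes are deleted in total. ∎
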